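# The Assortment Size Sets the Regret Exponent in Multinomial Logistic Bandits with Random Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the maximum assortment size $K$ affects regret in contextual multinomial logistic (MNL) bandits. Known minimax bounds grow as $\sqrt T$ for every $K$, and they suggest that larger assortments stop helping once items carry different rewards. We show that, when the rewards are random, $K$ determines the exponent of $T$. Let an adaptive adversary choose the features, and let the rewards of each round be drawn independently from unknown, mutually comparable laws with bounded densities. In the worst case over such laws, we prove a regret lower bound of $\Omega(d^{2-\frac4{K+3}}T^{\frac1{K+3}})$ and an upper bound of $\tilde O(d^{2-\frac2{K+3}}T^{\frac1{K+3}})$. The hidden factors are linear in the number of items and polynomial, of fixed degree, in the remaining parameters. An existing constant-time optimistic algorithm attains the upper bound without modification. We also determine when the exponent changes. Without comparability it is $1/4$ for every $K$. For uniformly distributed rewards whose spread exceeds a constant multiple of the no-purchase probability, the regret is polylogarithmic in $T$.

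## 1 Introduction

In the MNL bandit problem [2, 17], an agent repeatedly offers at most $K$ of $N$ items. A user picks one of them or leaves, and the agent collects the reward of the chosen item. In the contextual version [6, 12, 14, 16], utilities are linear in $d$-dimensional features that change over time.

A basic question is what the agent gains from a larger $K$. Lee and Oh [12] tied the answer to the reward structure and to the attraction $v_0$ of the outside option. For $v_0=1$, their algorithm OFU-MNL+ has regret $\tilde O(d\sqrt{T/K})$ when all rewards are equal and $\tilde O(d\sqrt T)$ otherwise. So $K$ improves only the leading factor, and only for equal rewards.

They also caution that their hard instance for unequal rewards chooses the rewards adversarially. Their experiments instead draw rewards at random in each round. This is natural when rewards are bids or commissions that fluctuate and are hidden from the user. Two questions remain:

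- *What is the optimal regret when the features are adversarial but the rewards are random?*
- *Can a larger assortment improve the order of the regret in $T$?*

We determine the optimal order in $T$ and answer the second question positively (Table 1).

**Table 1.** Regret bounds for contextual MNL bandits. Earlier results are leading terms at $v_0=1$, and $\mathrm{Var}_t$ is the variance of the collected reward. For our results, only $d$ and $T$ are shown.

| | Source | Regret | Rewards |
|---|---|---|---|
| Lower bound | Chen et al. [6] | $d\sqrt T/K$ | Equal |
| | **Theorem 1** | $d^2(T/d^4)^{1/(K+3)}$ | I.i.d. |
| | **Theorem 3** | $d^2(T/d^4)^{1/4}$ | Independent |
| Upper bound | Lee and Oh [12] | $d\sqrt{T/K}$; $d\sqrt T$ | Equal; arbitrary |
| | Lee and Oh [13] | $d\sqrt{\sum_t\mathrm{Var}_t}$ | Arbitrary |
| | Zhang et al. [19] | $\sqrt{dT\log N}$ | Arbitrary |
| | **Theorem 2** | $d^2(T/d^2)^{1/(K+3)}$ | Independent, comparable |
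| | **Theorem 3** | $d^2(T/d^2)^{1/4}$ | Independent |
| | **Theorem 4** | $d^2\,\mathrm{polylog}\,T$ | I.i.d. uniform, widely spread |

Our contributions are the following.

- For comparable reward laws, we prove that the minimax exponent is $1/(K+3)$ for every $K\ge1$ (Theorems 1 and 2). To our knowledge, this is the first MNL bandit result in which a larger assortment lowers the exponent of $T$. No gap, margin or diversity condition is placed on the features.
- We show that a nearly quadratic dependence on $d$ is necessary against adaptive features, even with $K+1$ items.
- For general independent rewards, we prove that the minimax exponent is $1/4$ (Theorem 3).
- For uniformly distributed rewards, we locate the passage from polynomial to polylogarithmic regret within a constant factor (Theorem 4). We also show that the dependence on $N$ cannot be removed (Proposition 1).

One algorithm attains all of the upper bounds without knowing which case holds.

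## 2 Related Work

**Minimax bounds for MNL bandits.** Chen et al. [6] proved that $\sqrt T$ is the worst-case order. Later work improved the computation and the dependence on curvature [12, 14, 16], variance [13] and dimension [19], while keeping this order. The closest work is [12], from which we take the model, the algorithm and the question. We use none of its lower bounds.

**Fast rates in contextual bandits.** Logarithmic regret is known under a gap [2], and under margin or diversity conditions on stochastic contexts [3, 7, 8, 15]. Kannan et al. [10] perturb adversarial features so that a greedy agent explores. In our model the features are unperturbed, and exploration remains necessary.

**Techniques.** The description of optimal assortments by scores is due to Rusmevichientong et al. [17], and item-wise optimism comes from [2, 14]. Bounding near ties by conditioning on all but one coefficient is the method of the isolation lemma, as in Beier and Vöcking [4]. Integrating a Bregman divergence along a perturbed coordinate is familiar from [1]. Our main new tool, Lemma C.1, bounds the cost of near ties relative to the probability that a given item is offered.

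The dimension lower bound uses the exchangeability of a posterior sample with the true parameter, as in analyses of Thompson sampling [18]. Other effects of adaptive features are studied in [9, 11].

## 3 Problem Setting

**Notations.** The letters $c,C$ denote positive universal constants, and $\tilde O$ hides logarithmic factors. For a vector $r$, the vector $r_{-l}$ omits coordinate $l$. We set
$$W=v_0+K,\qquad p=\frac{v_0}{W},\qquad \kappa=\frac{v_0}{e(v_0+eK)^2}.$$
Thus $p$ is the no-purchase probability when $K$ items of zero utility are offered.

**Contextual MNL bandits with random rewards.** The constant $v_0>0$ is known and $w^\star\in\mathbb R^d$ is unknown. Round $t$ has three steps.

1. An adversary, who knows $w^\star$ and the past, chooses a feature $x_{ti}$ and a density $f_{ti}$ for each $i\in[N]$.
2. The rewards $r_{ti}\sim f_{ti}$ are drawn independently.
3. The agent sees the features and rewards, offers $S_t\subseteq[N]$ with $|S_t|\le K$, and observes the user's choice.

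With $u_{ti}=x_{ti}^\top w^\star$, the user chooses $i\in S_t$ with probability $e^{u_{ti}}/(v_0+\sum_{j\in S_t}e^{u_{tj}})$ and otherwise leaves. Revenue and regret are
$$R_t(S)=\frac{\sum_{i\in S}e^{u_{ti}}r_{ti}}{v_0+\sum_{i\in S}e^{u_{ti}}},\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_{|S|\le K}R_t(S)-R_t(S_t)\Big).$$
The benchmark therefore adapts to the realized rewards in every round.

**Assumption 1 (Boundedness).** $\|w^\star\|_2\le1$ and $\|x_{ti}\|_2\le1$.

**Assumption 2 (Random rewards).** Each $f_{ti}$ is supported in $[0,1]$ and bounded by $\phi$.

**Assumption 3 (Comparable laws).** $f_{ti}\le\chi f_{tj}$ for all $t,i,j$.

Assumptions 1 and 2 hold throughout, and necessarily $\phi,\chi\ge1$. The case $\chi=1$ gives i.i.d. rewards within each round. A larger $\chi$ lets an item's reward law depend on its features. The agent knows neither the densities nor $\phi$ and $\chi$.

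## 4 What Existing Bounds Leave Out

This section gives intuition only. The proofs are in the appendix.

**Dependence on the rewards.** Suppose the utility of item $i$ is uncertain by $\Delta$. Settling the matter takes about $\Delta^{-2}$ offers, which cost about $1/\Delta$ if the item is slightly inferior. If it is slightly superior, ignoring it costs $Tq\Delta$, where $q$ is the probability that it is worth offering.

Equal rewards allow $q=1$, which gives $\sqrt T$. With random rewards, the usual margin argument limits near ties to probability $O(\Delta)$. This gives $T^{1/3}$ for every $K$.

**Dependence on $K$.** Write $v_i=e^{u_i}$, and let $\rho$ be the optimal revenue. Item $i$ is preferred to item $j$ when
$$v_ir_i-v_jr_j+(v_j-v_i)\rho>0.$$
If $v_i\approx v_j$ and the laws are comparable, then $i$ often wins, and the agent learns about it for free. A hard item must therefore be clearly less attractive than its rival.

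But then $\rho$ enters the comparison, and $\rho$ depends on every reward in the assortment. A borderline item wins only if its own reward is high, its rival's is low, and the other $K-1$ rewards are all high. Hence $q\approx\Delta^{K+1}$. Balancing $1/\Delta$ against $T\Delta^{K+2}$ gives $T^{1/(K+3)}$.

## 5 Algorithms and Main Results

### 5.1 Regret Lower Bound under Comparable Laws

**Theorem 1 (Regret lower bound, comparable laws).** *Let $d\ge2$, $N>K\ge1$, $0<\sigma\le p/8$ and $T\ge C^{K+3}d^4$. Let all rewards be i.i.d. uniform on $[1-\sigma,1]$. For every policy, even one that knows this law, there are a parameter and an adversary such that*
$$\mathbb E[\mathrm{Reg}_T]\ge c\,\frac{v_0}{W^2}\,d^2\Big(\frac T{d^4}\Big)^{\frac1{K+3}}.$$
*The lower bound $c\,v_0W^{-2}\,T^{1/(K+3)}$ holds even with features that never change.*

**Discussion of Theorem 1.** The exponent does not come from adaptivity, which is used only for the dependence on $d$. For $v_0=K$, the single law $\mathrm{Unif}[15/16,1]$ gives the exponent $1/(K+3)$ for every $K$. The proof is in Appendix B.

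### 5.2 Matching Regret Upper Bound

Our upper bounds hold for a class of algorithms. An **optimistic rule with budget $\Gamma$** computes indices $\alpha_{ti}$ and widths $b_{ti}\ge0$ from the past and the current features, without using the current rewards. It then offers
$$S_t\in\arg\max_{|S|\le K}\frac{\sum_{i\in S}e^{\alpha_{ti}}r_{ti}}{v_0+\sum_{i\in S}e^{\alpha_{ti}}}.$$
We require two properties.

- **(O1)** With probability at least $1-1/T$, we have $0\le\alpha_{ti}-u_{ti}\le b_{ti}$ for all $t$ and $i$.
- **(O2)** Almost surely $\sum_tZ_t\le\Gamma$, where $Z_t=\min\{1,\sum_{i\in S_t}b_{ti}^2\}$.

OFU-MNL+ [12] uses the index $x_{ti}^\top w_t+\beta_t\|x_{ti}\|_{H_t^{-1}}$, where $w_t$ is an online mirror descent estimate and $H_t$ is a regularized sum of Hessians. Its cost per round is polynomial and independent of $t$.

**Lemma 1.** *OFU-MNL+ with failure probability $1/T$ is an optimistic rule with budget $\Gamma=\tilde O(d^2/\kappa)$. So is the maximum likelihood rule in Appendix E.*

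**Theorem 2 (Regret upper bound, comparable laws).** *Let Assumption 3 hold, and put $L=NK^2\phi^2\chi^3$. Every optimistic rule with budget $\Gamma$ satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le1+CL\Gamma\max\Big\{1,\Big(\frac T{L^2\Gamma}\Big)^{\frac1{K+3}}\Big\}.$$

**Discussion of Theorem 2.** Fix the parameters other than $T$, with $d\ge2$, $N>K$ and $\phi\ge8/p$. Theorems 1 and 2 show that the minimax regret is
$$\tilde\Theta\big(T^{1/(K+3)}\big).$$
In the dimension, the bounds differ by $d^{2/(K+3)}$. The prefactor has no exponential dependence on $K$, so the dependence on $T$ is polylogarithmic once $K\ge\log T$. The algorithm is unchanged and keeps its worst-case guarantee if the rewards are adversarial. The proof is in Appendix C.

### 5.3 Regret Upper and Lower Bounds under General Independent Rewards

**Theorem 3 (Independent rewards).** *Without Assumption 3, every optimistic rule with budget $\Gamma$ satisfies*
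$$\mathbb E[\mathrm{Reg}_T]\le1+CL\Gamma\max\Big\{1,\Big(\frac T{L^2\Gamma}\Big)^{1/4}\Big\},\qquad L=NK^2\phi^2.$$
*Conversely, let $d\ge2$, $N>K$, $\phi\ge8/p$ and $T\ge Cd^4$. Every policy has expected regret at least $c\,v_0W^{-2}\,d\,T^{1/4}$ in some environment.*

**Discussion of Theorem 3.** This setting covers adversarial rewards with small independent perturbations. Any perturbation of bounded density lowers the exponent from $1/2$ to at most $1/4$. The further gain from $K$ requires a condition such as comparability. Without it, a borderline item can be as attractive as its rival, and $\rho$ drops out of their comparison. The proof is in Appendix D.

## 6 Distribution-Dependent Bounds

The hard law in Theorem 1 has a spread below the no-purchase probability. This is necessary up to a constant. Let $\bar p=3v_0/(3v_0+K)$, so that $p\le\bar p\le3p$ and $\bar p<1$.

**Theorem 4 (Widely spread rewards).** *Let the rewards be i.i.d. uniform on $[1-\sigma,1]$, where $\bar p<\sigma\le1$. Every optimistic rule with budget $\Gamma$ satisfies*
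$$\mathbb E[\mathrm{Reg}_T]\le1+\frac{CNK^2\,\Gamma}{\sigma^2(\sigma-\bar p)}.$$

In particular, OFU-MNL+ has polylogarithmic regret under the $\mathrm{Unif}[0,1]$ rewards used in the experiments of [12], even with adversarial features. The factor $N$ is needed.

**Proposition 1.** *Let the rewards be i.i.d. $\mathrm{Unif}[0,1]$, and let $N\ge CW^2/v_0$ be even. For every policy, some instance with fixed features has*
$$\mathbb E[\mathrm{Reg}_T]\ge c\,\frac{v_0K}{W^2}\min\Big\{\sqrt T,\frac{Nv_0}{W^2}\Big\}.$$

Together with the $\tilde O(\sqrt T)$ bound of [12], this gives minimax regret $\tilde\Theta(\min\{\sqrt T,N\})$ for this law when $d,K,v_0$ are fixed. Both proofs are in Appendix D.

## 7 Conclusion

With random, comparable rewards, every additional slot lowers the minimax regret exponent, which equals $1/(K+3)$. The cause is that all offered items compete for one purchase.

Some gaps remain. The factor $d^{2/(K+3)}$ is open, and our polynomial prefactors are not matched. Since the upper bound's prefactor grows with $K$, the advantage we prove for larger assortments concerns long horizons. The results also require rewards that are drawn afresh and do not affect utilities. We report no experiments.

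# Appendix

## A Properties of Optimal Assortments

Fix attractions $v_1,\dots,v_N>0$. For an assortment $A$ and $r\in\mathbb R^N$, let
$$V(A)=v_0+\sum_{l\in A}v_l,\qquad R(A,r)=\frac{\sum_{l\in A}v_lr_l}{V(A)},\qquad\rho(r)=\max_{|A|\le K}R(A,r).$$
For every real $z$,
$$V(A)\,\big(R(A,r)-z\big)=\sum_{l\in A}v_l(r_l-z)-v_0z.\tag{A.1}$$
We call $v_l(r_l-z)$ the *score of $l$ at level $z$*. When no level is named, the score is $s_l=v_l(r_l-\rho)$.

Equal revenues, equal scores and zero scores occur only on finitely many hyperplanes. We discard this null set, which by Fubini's theorem is also null on almost every coordinate line. The optimal assortment $S$ is then unique. Its items are the *members*, and the member of lowest score is the *weakest*.

**Lemma A.1.**

1. *An assortment $A$ is optimal if and only if it maximizes the total score at level $R(A,r)$. Hence $S$ consists of the $K$ items with the largest positive scores, or of all items with positive score if there are fewer.*
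2. *The function $\rho$ is convex. Its slope in $r_l$ is $v_l/V(S)<1$ for a member and $0$ for a non-member. Raising a member's reward keeps it a member. Lowering a non-member's reward changes neither $S$ nor $\rho$.*
3. *Let $z\le z'<r_i$ and $r_l\le r_i$. If $l$ scores below $i$ at level $z$, it also does at level $z'$.*
4. *If $\rho<r_i$, this remains true when another item's reward is changed to any value at most $r_i$.*

*Proof.* Part 1 follows from (A.1). Part 2 holds because $\rho$ is a maximum of linear functions and $r_l$ affects only assortments containing $l$.

For part 3, the score of $l$ minus that of $i$ is affine in the level, negative at $z$ and nonpositive at $r_i$.

For part 4, (A.1) shows that $\rho<r_i$ if and only if $\max_A\sum_{l\in A}v_l(r_l-r_i)_+<v_0r_i$. The change cannot increase the left side. ∎

## B Proof of Theorem 1

### B.1 Construction

Items $1,\dots,K$ have utility $0$. Item $i=K+1$ has an uncertain utility $u$. Any further items are *fillers* with utility $-1/2$.

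We say that the reward laws form a **$(\Delta,g,q)$-trap** if there is $u^\dagger\in[-1/7,0]$ with two properties.

- **(T1)** If $u\le u^\dagger-\Delta$, every assortment containing $i$ has regret at least $g$ almost surely.
- **(T2)** If $u=u^\dagger+\Delta$, then on a reward event $Q$ of probability $q$, every assortment without $i$ has regret at least $g$.

**Lemma B.1.** *There is a universal $\Delta_0\in(0,1/4]$ such that the following holds for every policy, every $d\ge2$ and every trap with $\Delta\le\Delta_0$.*

*(a) If $Tq\ge\Delta^{-2}$, some instance with fixed features has expected regret at least $cg\Delta^{-2}$.*

*(b) If $Tq\ge d^4\Delta^{-2}$, some adaptive adversary forces expected regret at least $cgd^2\Delta^{-2}$.*

### B.2 Main Proof of Theorem 1

Let $v=e^u$ and $z=R([K],r)=W^{-1}\sum_{l\le K}r_l\le1-p$. At level $z$, items $1,\dots,K$ have scores at least $p-\sigma>0$. For $j\le K$, put
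$$G_j=v(r_i-z)-(r_j-z)=vr_i-r_j+(1-v)z.$$

For $v\le1$, this is largest at the corner where $r_j=1-\sigma$ and the other $K$ relevant rewards equal $1$. At that corner, for any $v$,
$$G_j=(v-v^\dagger)\,\frac{v_0+\sigma}W,\qquad v^\dagger:=1-\frac{\sigma W}{v_0+\sigma}\in[7/8,1).\tag{B.1}$$

Set $u^\dagger=\log v^\dagger$. Since $e^{-1/2}<v^\dagger$, the same calculation shows that a filler never outscores an item of $[K]$ at level $z$. By (A.1), therefore,
$$R(A,r)\le z\ \text{ if }i\notin A,\qquad R(A,r)\le z+\frac{\max_jG_j}{V(A)}\ \text{ if }i\in A.\tag{B.2}$$
Also, $A_1=\{2,\dots,K+1\}$ has revenue exactly $z+G_1/V(A_1)$.

Let $\Delta\le1/4$. If $u\le u^\dagger-\Delta$, then $v\le v^\dagger-\Delta/2$. Thus $\max_jG_j\le-p\Delta/2$, while $V(A)\le W$.

If $u=u^\dagger+\Delta$, then $v^\dagger+\Delta/2\le v\le3/2$, and $G_1$ is $3$-Lipschitz in the maximum norm. Let $Q$ be the event that the $K+1$ relevant rewards are within $\sigma\Delta$ of the corner for $j=1$. It has probability $\Delta^{K+1}$. On $Q$,
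$$G_1\ge p\Delta/2-3\sigma\Delta\ge p\Delta/8,\qquad V(A_1)\le2W.$$

By (B.2), we have a trap with $g=p\Delta/(16W)$ and $q=\Delta^{K+1}$. Apply Lemma B.1(b) with $\Delta=(d^4/T)^{1/(K+3)}$, and Lemma B.1(a) with $\Delta=T^{-1/(K+3)}$. ∎

### B.3 Proof of Lemma B.1

Write $w^\star=(1/2,\theta)$ with $\theta\in\mathbb R^n$ and $n=d-1$. Items in $[K]$ have feature $0$, and fillers have feature $-e_1$. Let $J$ count the offers of $i$.

If the utility of $i$ changes from $u$ to $u'$, the KL divergence between the choice distributions is at most
$$\tfrac18(u-u')^2\,\mathbf 1\{i\text{ is offered}\}.\tag{B.3}$$
This holds because the log-partition function has second derivative at most $1/4$ in $u$.

**Part (a).** Take $x_i=(2u^\dagger,1/2,0,\dots,0)$ and $\theta=(\pm2\Delta,0,\dots,0)$. If $\mathbb E_-J\ge1/(4\Delta^2)$, then (T1) gives the claim. Otherwise, by (B.3) and Pinsker's inequality, the two laws of the history are within total variation $1/4$.

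Given the past, the probability that $Q$ occurs and $i$ is not offered lies in $[0,q]$. It is the same function of the past under both laws. So under the plus sign, the expected number of such rounds is at least
$$Tq-\mathbb E_-J-Tq/4\ge Tq/2.$$
Now use (T2).

**Part (b).** By part (a), we may assume that $d$ exceeds any fixed constant. Let $C_1$ be a large universal constant, $\Delta_0=1/(100C_1)$ and $\gamma=C_1\Delta/\sqrt n$. Draw $\theta\sim N(0,\gamma^2I)$ conditioned on $\|\theta\|\le2C_1\Delta$, an event of probability at least $3/4$. It suffices to bound the regret averaged over $\theta$.

*The adversaries.* Use $d^2$ blocks of length $\ell=\lfloor T/d^2\rfloor$, and ignore any remaining rounds. At the start of each block, the *null adversary* computes the posterior of $\theta$ given the observed history. It finds the posterior mean $\bar\theta$ and draws a fresh posterior sample $\theta'$. It sets
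$$y=\frac{3\Delta(\theta'-\bar\theta)}{\|\theta'-\bar\theta\|^2}\quad\text{if }\|\theta'-\bar\theta\|\ge6\Delta,\qquad y=0\quad\text{otherwise}.$$

Throughout the block, it uses $x_i=\big(2(u^\dagger-2\Delta-y^\top\bar\theta),\,y\big)$. Then $\|y\|\le1/2$, Assumption 1 holds, and
$$u=u^\dagger-2\Delta+\xi,\qquad\xi:=y^\top(\theta-\bar\theta).$$

*Adversary $\nu$* acts in the same way before block $\nu$, uses $\theta'=\theta$ in that block, and sets $y=0$ afterwards. If $y\ne0$ in block $\nu$, then $u=u^\dagger+\Delta$ there. Denote the resulting laws by $P_0$ and $P_\nu$.

Under $P_0$, the features reveal nothing about $\theta$ beyond the past, and the MNL likelihood is log-concave. So every posterior is $\gamma^{-2}$-strongly log-concave. By the Brascamp–Lieb inequality [5], such a law has covariance at most $\gamma^2I$. The same holds for its exponential tilts, so $\xi$ is conditionally centered and sub-Gaussian with variance proxy $\gamma^2/4$.

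*Step 1: few offers under $P_0$.* Put $m_0=\lfloor n/\gamma^2\rfloor$, which is of order $d^2/\Delta^2$. If the regret under $P_0$ is at least $gm_0/16$, we are done. Assume it is smaller.

The probability that $\xi>\Delta$ in some block is at most $d^2e^{-2n/C_1^2}\le1/16$. Outside that event, the regret is at least $gJ$ by (T1). Markov's inequality gives $P_0(J>m_0)\le1/8$.

Let $J_\nu$ count the offers in block $\nu$, and put $m_1=8m_0/d^2\le8/(C_1\Delta)^2$. By averaging over blocks, we can fix $\nu$ with
$$P_0(J\le m_0,\ J_\nu>m_1)\le1/8.$$

*Step 2: the posterior is still spread out.* Stop the history at the start of block $\nu$, or earlier at the moment $i$ is selected for the $(m_0+1)$-th time. By (B.3) and the covariance bound, each observed offer adds at most $\gamma^2/32$ to the mutual information with $\theta$. The total is at most $n$.

The unit ball has volume at most $(2\pi e/n)^{n/2}$. So every ball of radius $6\Delta$ has prior mass at most $\frac43(10/C_1)^n$. For large $C_1$, Fano's inequality gives, in block $\nu$,
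$$P_0\big(\text{no early stop},\ \|\theta-\bar\theta\|<6\Delta\big)\le\frac{n+\log2}{n\log(C_1/10)-\log(4/3)}\le\frac18.$$
The same bound holds with $\theta'$ in place of $\theta$. Hence the event $F=\{y\ne0\text{ in block }\nu,\ J_\nu\le m_1\}$ has $P_0(F)\ge5/8$.

*Step 3: change of measure.* The history before block $\nu$, together with $\theta'$, has the same law under $P_0$ and $P_\nu$. Condition on these, and stop the block when a selection would make $J_\nu$ exceed $m_1$. If $y=0$, the two laws agree. Otherwise, by (B.3) and convexity, their KL divergence is at most
$$\tfrac18m_1\,\mathbb E(3\Delta-\xi)^2\le\tfrac{10}8m_1\Delta^2\le10/C_1^2.$$
Pinsker's inequality gives $P_\nu(F)\ge1/2$.

By Chebyshev's inequality, $Q$ occurs at least $\ell q/2\ge d^2/(4\Delta^2)$ times in the block with probability at least $3/4$. By (T2), the regret under $P_\nu$ is at least
$$\frac g4\Big(\frac{d^2}{4\Delta^2}-m_1\Big)\ge\frac{cgd^2}{\Delta^2}.\qquad∎$$

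## C Proof of Theorem 2

### C.1 Main Proof of Theorem 2

In the notation of Appendix A, let $\pi_i=P(i\in S)$. If $i\in S$, define
$$r^{(i)}=r-\eta(r_i-\rho)e_i,\qquad\Lambda_i(\eta)=\rho(r^{(i)})-R(S,r^{(i)}).$$
If $i\notin S$, set $\Lambda_i(\eta)=0$. This is the loss from keeping the old assortment after a small cut in the reward of $i$.

**Lemma C.1 (Sensitivity of the optimal assortment).** *Let $v\in[1/3,3]^N$, $0<h\le1/8$ and $0\le\eta\le h/(72\phi)$. Then*
$$\mathbb E\Lambda_i(\eta)\le C\eta^2\Big(\frac L{Kh}\,\pi_i+\phi\,\psi\Big)$$
*in each of the following cases.*

*(i) Assumption 3 holds, $L=NK^2\phi^2\chi^3$ and $\psi=(2h)^K$.*

*(ii) $L=NK^2\phi^2$ and $\psi=2h$.*

*(iii) The rewards are i.i.d. uniform on $[1-\sigma,1]$ with $\sigma\ge\bar p+4h$, $L=NK^2\phi^2$ and $\psi=0$.*

Fix a round in which $0\le\alpha_l-u_l\le b_l$ for all $l$, and drop the index $t$. This condition is determined before the rewards are drawn. Put $b_0=h/(72L)$. Define $S$, $\pi_l$ and $\Lambda_l$ using the clipped attractions $v_l=\min\{e^{\alpha_l},3\}\in[1/3,3]$.

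**Lemma C.2 (One-round regret).** *Almost surely, the regret of this round is at most*
$$\frac{Z_t}{b_0}+\frac9K\sum_{l:\,b_l\le b_0}\Lambda_l(Kb_l).$$
*Moreover, $\sum_{l\in S,\ b_l\le b_0}b_l^2\le Z_t$.*

Take the expectation over the current rewards, and apply Lemma C.1 with $\eta=Kb_l$. The second claim of Lemma C.2 gives $\sum_{l:b_l\le b_0}b_l^2\pi_l\le\mathbb EZ_t$. Since $NK\phi b_0^2\le h^2/L$, the expected regret of the round is at most
$$C\Big(\frac Lh\,\mathbb EZ_t+\frac{h^2\psi}L\Big).$$

By (O1), the rounds in which optimism fails contribute at most $1$ in total expectation. Summing and using (O2),
$$\mathbb E[\mathrm{Reg}_T]\le1+C\Big(\frac{L\Gamma}h+\frac{Th^2\psi}L\Big).\tag{C.1}$$

When $\psi=(2h)^k$, choose $h=\frac18\min\{1,(L^2\Gamma/T)^{1/(k+3)}\}$. The second term in parentheses is then at most the first. Case (i), where $k=K$, proves the theorem. ∎

### C.2 Proof of Lemma C.1

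Let $E=\{i\in S\}$, $\pi=\pi_i$ and $\omega=v_i/V(S)$. On $E$ we have $\omega\le1$, and $\omega\le9/W$ if $|S|=K$. Since $\rho(r^{(i)})\le\rho(r)$, we also have $\Lambda_i\le\eta\omega$.

We use the following consequence of Fubini's theorem and Markov's inequality.

> **Line bound.** Let $D,E'$ be events and let $l$ be an item. Suppose that, for almost every $r_{-l}$, the section $\{r_l:r\in D\}$ has length at most $x$, and is empty unless $P(E'\mid r_{-l})\ge y$. Then $P(D)\le\phi x\,P(E')/y$.

Let $F_i$ be the distribution function of $r_i$. Put
$$U_l=F_i(r_l),\qquad a=\frac h{N\chi^2},\qquad H=\{U_i>1-a\},$$
with $\chi=1$ in cases (ii) and (iii). The variable $U_i$ is uniform on $[0,1]$.

**Step 1: the contribution outside $H$.** Fix $r_{-i}$, and let $f(x)$ be $\rho$ as a function of $r_i=x$. It is convex with slopes in $[0,1]$, and $R(S,\cdot)$ is its tangent at $r_i$. Hence
$$\Lambda_i\le\eta\big(f'(r_i)-f'(r_i-\eta)\big).$$
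The integral of the right side over $r_i\in\mathbb R$ is at most $\eta^2$. If the section of $E\cap H^c$ is nonempty, Lemma A.1(2) gives $P(E\mid r_{-i})\ge a$. Therefore
$$\mathbb E[\Lambda_i;H^c]\le\phi\eta^2\pi/a.\tag{C.2}$$

**Step 2: a loss requires a near tie.** Let $\tau$ be the weakest member's score if $|S|=K$, and $0$ otherwise. Every non-member scores below $\tau$. Call a non-member $k$ *close* if $s_k\ge\tau-6\eta$.

Pass to the rewards $r^{(i)}$ and the level $R(S,r^{(i)})\in[\rho-\eta,\rho]$. The score of $i$ falls by at most $\eta s_i\le3\eta$ and stays positive. Every other score rises by an amount in $[0,3\eta]$. If no non-member was close, $S$ therefore remains optimal by Lemma A.1(1). So $\Lambda_i>0$ requires a close non-member.

Given $r_{-k}$, the values $\rho$ and $\tau$ are constant while $k$ is a non-member. Thus
$$\text{the rewards }r_k\text{ that make }k\text{ close lie in an interval of length }18\eta.\tag{C.3}$$

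A union bound over $k\ne i$ gives $\mathbb E[\Lambda_i;H]\le18N\phi\eta^2a$. With (C.2), this proves case (ii).

From now on the laws are comparable, so each $U_l$ has density between $1/\chi$ and $\chi$ on $[0,1]$. Call an item *low* if $U_l<h$, and *high* if $U_l>1-2a$.

**Step 3: a close non-member that is not low.** Lowering its reward preserves $E$. The line bound with $y=h/\chi$ gives
$$P(E,\ \text{some close non-member is not low})\le18N\phi\eta\chi\pi/h.\tag{C.4}$$

**Step 4: removing high non-members.** Let $D$ be the event that $E\cap H$ holds and some low non-member is close. Let $G$ be the part of $D$ on which no non-member is high.

Condition on $S$ and on the members' rewards. By Lemma A.1(1), the other rewards remain independent, each restricted only by an upper bound. Condition further on which non-members are low, and on their rewards. This determines $\omega$ and whether $D$ holds.

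Each remaining $U_l$ is confined to an interval $[h,q_l]$. It is therefore high with probability at most $2a\chi^2/(1-h)$. These probabilities sum to at most $2h/(1-h)<1/2$, so
$$\mathbb E[\omega;D]\le2\,\mathbb E[\omega;G].\tag{C.5}$$

The event $G$ has the following property.

> **(P)** Let $r\in G$, and let $j\ne i$ satisfy $|S\cup\{j\}|\le K$. Raising $r_j$ to any value below $r_i$ keeps $i$ a member.

Indeed, $\rho$ does not decrease, and it stays below $r_i$ by Lemma A.1(4). Every original non-member other than $j$ has a reward below $r_i$, so it still scores below $i$ by Lemma A.1(3). At most $K-1$ items can therefore outscore $i$.

**Step 5: four cases on $G$.**

*Case 1: $|S|<K$.* Let $k$ be low and close. By (P), $E$ holds whenever $U_k\in[h,1-a]$. Apply the line bound along $k$, with (C.3) and $y=1/(2\chi)$. Summed over $k$, this case has probability at most $36N\phi\eta\chi\pi$.

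*Case 2: $|S|=K$ and the weakest member $m$ is not high.* The difference between $s_m$ and the $K$-th largest score of the other items lies in $[0,6\eta]$.

If $r_m$ rises by $x$, then $\rho$ rises by some $x'\in[0,x]$. So $s_m$ rises by at least $(x-x')/3$, and all other scores fall by at least $x'/3$. The section along $m$ therefore has length at most $18\eta$.

By (P) and Lemma A.1(2), both $i$ and $m$ are members whenever $U_m\in(1-2a,1-a]$. Apply the line bound with $E'=\{i,m\in S\}$ and $y=a/\chi$. Since $\sum_mP(i,m\in S)\le K\pi$, this case has probability at most $18\phi\eta\chi K\pi/a$.

*Case 3: $|S|=K$, the weakest member $m$ is high, and some member $j$ is not high.* Let $k$ be low and close. Since $F_i$ is $\phi$-Lipschitz, $r_m-r_k\ge1/(2\phi)$. Also,
$$6\eta\ge s_m-s_k=v_k(r_m-r_k)-(v_k-v_m)(r_m-\rho).$$
Using $0<r_m-\rho\le1$ and $\eta\le1/(72\phi)$, we obtain
$$v_k-v_m\ge\frac1{12\phi}.\tag{C.6}$$

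Fix $j$ and $r_{-j}$. Take two points $r,\hat r$ of this case, with $j$ a member that is not high at both, and $r_j<\hat r_j$. Item $j$ is a member all along the segment between them. By Lemma A.1(2),
$$\hat\rho-\rho\ge\frac{\hat r_j-r_j}{9W}.$$

Let $\hat m$ be the weakest member at $\hat r$, and let $\hat k$ be a low close non-member there. Since $\hat m$ is high and $r\in G$, it is also a member at $r$. Every non-member at $r$ has a smaller reward and a smaller score than $\hat m$. By Lemma A.1(3), it also scores below $\hat m$ at $\hat r$, so it remains a non-member. Both optimal assortments have size $K$, so they coincide.

It follows that $s_{\hat m}-s_{\hat k}$ is nonnegative at $r$. At $\hat r$, it is larger by $(v_{\hat k}-v_{\hat m})(\hat\rho-\rho)$ and is at most $6\eta$. With (C.6), this gives
$$\hat r_j-r_j\le648\,\phi W\eta.$$

Apply the line bound along $j$ with $E'=\{i,j\in S\}$ and $y=a/\chi$, as in Case 2. Summed over $j$, this case has probability at most $648\phi^2W\eta\chi K\pi/a$. Here $\omega\le9/W$, which cancels the factor $W$.

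*Case 4: $|S|=K$ and all members are high.* Let $k$ be low and close. Then $H$ holds, and at least $K-1$ items other than $i$ and $k$ are high. This is an event in $r_{-k}$ of probability at most $a(2N\chi a)^{K-1}$. By (C.3) and a union bound over $k$, the case has probability at most
$$18\phi\eta\,Na\,(2N\chi a)^{K-1}\le9\phi\eta(2h)^K.$$

**Step 6: conclusion.** Use $\Lambda_i\le\eta\omega$ on $H$, and combine (C.2), (C.4), (C.5) and the four cases:
$$\mathbb E\Lambda_i\le C\eta^2\Big(\frac{NK\phi^2\chi^3}h\,\pi+\phi(2h)^K\Big).$$
This proves (i). The second term comes only from Case 4.

For (iii), we show that Case 4 is empty. In that case all $K$ members have rewards at least $1-2h$ and attractions at least $1/3$. Hence $\rho\ge(1-2h)(1-\bar p)$. A close item then has
$$r_k\ge\rho-18\eta\ge1-\bar p-3h,$$
whereas a low item has $r_k<1-\sigma+h$. These bounds conflict when $\sigma\ge\bar p+4h$. ∎

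### C.3 Proof of Lemma C.2

Mark quantities for the true attractions $v^\circ_l=e^{u_l}$ with $\circ$. Let $A$ be the true optimal assortment, $z=R^\circ(S_t,r)$ and $b=\max_{l\in S_t}b_l$. By Lemma A.1(1), $r_l\ge R^\circ(A,r)\ge z$ for all $l\in A$.

**First-order bound.** Let $\tilde\rho$ be the optimistic revenue of $S_t$. Identity (A.1) for $A$ at level $R^\circ(A,r)$ shows that $\tilde\rho\ge R^\circ(A,r)$. For $S_t$ at level $z$, it gives
$$\Big(v_0+\sum_{l\in S_t}e^{\alpha_l}\Big)(\tilde\rho-z)=\sum_{l\in S_t}(e^{\alpha_l}-v_l^\circ)(r_l-z)\le b\sum_{l\in S_t}e^{\alpha_l}.$$
So the regret is at most $\tilde\rho-z\le b$. If $b>b_0$, it is at most $\min\{1,b\}\le Z_t/b_0$.

**Clipping.** A clipped item has $b_l>\log3-1>0.09$. If $S_t$ contains no clipped item, then $S=S_t$ and $\rho=\tilde\rho$ by Lemma A.1(1). Otherwise $Z_t\ge0.09^2\ge Kb_0^2$. In both cases, the second claim of the lemma follows.

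**Second-order bound.** Suppose $b\le b_0$, so that $S=S_t$. For $l\in S$, let $\epsilon_l=1-v_l^\circ/v_l\in[0,b_l]$, and define
$$r'_l=r_l-\epsilon_l(r_l-z),\qquad r''_l=r_l-\epsilon_l(r_l-\rho).$$
Leave the other coordinates unchanged. The function $\Phi(x)=\rho(x)-R(S,x)$ is convex and nonnegative, and $\Phi(r)=0$.

We have $v_l(r'_l-z)=v^\circ_l(r_l-z)$ on $S$, and $v_l(r'_l-z)\ge v_l^\circ(r_l-z)$ on $A\setminus S$. By (A.1), $R(S,r')=z$ and
$$R^\circ(A,r)-z\le\frac{V(A)}{V^\circ(A)}\big(R(A,r')-z\big)\le9\,\Phi(r').$$

Since $0\le r''_l-r'_l\le b(\rho-z)\le b^2$, we have $\Phi(r')\le\Phi(r'')+b^2$.

Finally, $r''$ is a convex combination of $r$ and the points $r-Kb_l(r_l-\rho)e_l$ for $l\in S$, each of the latter having weight at most $1/K$. Hence
$$\Phi(r'')\le\frac1K\sum_{l\in S}\Lambda_l(Kb_l).$$
As $9b^2\le Z_t/b_0$, the first claim follows. ∎

## D Proofs of Theorems 3 and 4 and Proposition 1

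**Proof of Theorem 3.** For the upper bound, use (C.1) with case (ii) of Lemma C.1, where $k=1$.

For the lower bound, modify Appendix B.2. Let $\sigma=1/\phi\le p/8$. Keep the law $\mathrm{Unif}[1-\sigma,1]$ for $[K]$, and give $i$ and the fillers the law $\mathrm{Unif}[1-2\sigma,1-\sigma]$. Set $u^\dagger=0$. Fillers still cannot outscore items of $[K]$, so (B.2) holds. Moreover,
$$G_j=(v-1)(r_i-z)-(r_j-r_i),\qquad r_i-z\ge3p/4,\qquad r_j\ge r_i.$$

If $u\le-\Delta$, then $\max_jG_j\le-p\Delta/2$. If $u=\Delta$, let $Q$ be the event that $r_1$ and $r_i$ are both within $\sigma\Delta$ of $1-\sigma$. On $Q$ we have $G_1\ge p\Delta/2$.

This is a trap with $g=p\Delta/(16W)$ and $q=\Delta^2$. Apply Lemma B.1(b) with $\Delta=(d^4/T)^{1/4}$. ∎

**Proof of Theorem 4.** Use (C.1) with case (iii) of Lemma C.1, $\phi=1/\sigma$ and $h=(\sigma-\bar p)/8$. ∎

**Proof of Proposition 1.** Consider the first $T'=\min\{T,\lfloor(Nv_0/(256W^2))^2\rfloor\}$ rounds, and put $\Delta=1/(2\sqrt{T'})$. Give half of the items feature $0$ and half feature $e_1$. Each type has at least $K$ items. Let $w^\star=\pm\Delta e_1$.

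Let $\bar R$ be the revenue with all rewards replaced by $1$. Then $R_t(S_t)\le\bar R(S_t)$. Offering the $K$ highest-reward items of the more attractive type shows that $\mathbb E\max_SR_t(S)\ge\max_S\bar R(S)-2K/N$. If $S_t$ contains $n_t$ items of that type, then
$$\max_S\bar R(S)-\bar R(S_t)\ge\frac{v_0(K-n_t)\Delta}{8W^2}.$$

Bound (B.3) also holds for a common shift of several utilities. So the two histories are within total variation $1/4$, and the average of $\mathbb E[K-n_t]$ over the two signs is at least $K/4$. The average regret is therefore at least
$$T'\Big(\frac{v_0K}{64W^2\sqrt{T'}}-\frac{2K}N\Big)\ge\frac{v_0K\sqrt{T'}}{128W^2}.\qquad∎$$

## E Proof of Lemma 1

Write $p_t(i\mid S,w)$ for the choice probabilities under $w$, with $i=0$ for the outside option. For $\|w\|\le1$ and $i\in S$, we have $p_t(i\mid S,w)\,p_t(0\mid S,w)\ge\kappa$.

**OFU-MNL+.** By Lemma 1 of [12], with probability at least $1-1/T$, we have $\|w_t-w^\star\|_{H_t}\le\beta_t=\tilde O(\sqrt d)$ for all $t$. By Lemma E.2 of [12], with regularizer $\lambda\ge1$,
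$$\sum_t\sum_{i\in S_t}p_t(i\mid S_t,w_{t+1})\,p_t(0\mid S_t,w_{t+1})\,\|x_{ti}\|^2_{H_t^{-1}}\le2d\log\Big(1+\frac T{d\lambda}\Big).$$
Taking $b_{ti}=2\beta_t\|x_{ti}\|_{H_t^{-1}}$ gives (O1) and (O2).

**Maximum likelihood rule.** This standard alternative makes our upper bounds independent of those two lemmas. Let $\mathcal L_t$ be the negative log-likelihood of the choices before round $t$, and let $\hat w_t$ minimize it on the unit ball. Put $\Sigma_t=I+\sum_{s<t}\sum_{i\in S_s}x_{si}x_{si}^\top$.

For fixed $w$, the process $\exp(\mathcal L_t(w^\star)-\mathcal L_t(w))$ is a martingale of mean one. Each round's loss is $2$-Lipschitz. Ville's inequality on a $1/T$-net gives, with probability at least $1-1/T$ and for all $t$,
$$\mathcal L_t(w^\star)-\mathcal L_t(\hat w_t)\le(d+1)\log(3T)+2.$$

By the Cauchy–Schwarz inequality, $\nabla^2\mathcal L_t\succeq\kappa(\Sigma_t-I)$ on the ball. Hence
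$$\|\hat w_t-w^\star\|_{\Sigma_t}^2\le\beta^2:=4+\frac2\kappa\big((d+1)\log(3T)+2\big).$$

Set $b_{ti}=2\beta\|x_{ti}\|_{\Sigma_t^{-1}}$ and $\alpha_{ti}=x_{ti}^\top\hat w_t+b_{ti}/2$. Then (O1) holds. Also $Z_t\le8\beta^2\log(\det\Sigma_{t+1}/\det\Sigma_t)$, so (O2) holds with $\Gamma=8\beta^2d\log(1+KT/d)$. ∎
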